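# Estimating Polynomially Bounded Walk-Based Similarities in $\tilde O(\log^{3/2} n)$ Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A walk-based similarity, such as personalized PageRank (PPR) or Katz similarity, adds up nonnegative weights over all walks from one vertex to another. Murai and Yoshida reduced every such similarity to a random walk, but their reduction stores a centrality value for each of the $n$ vertices. When memory is scarce, a gap remains. Random walks of polynomial length can be estimated with $O(\log^{3/2}n)$ bits by the Saks–Zhou theorem. For general walk-based similarities, we know of no earlier bound with an exponent below 2, even for randomized algorithms.

We obtain the exponent $3/2$ for every walk-based similarity whose values are all at most $\mathrm{poly}(n)$. Given read-only access to a directed graph with nonnegative weights, our deterministic algorithm estimates any such value within additive error $1/\mathrm{poly}(n)$ using $O((\log n\log\log n)^{3/2})$ bits and quasi-polynomial time. It carries out the random-walk reduction gradually, in both directions, with a separate damping at each vertex. As an application, the largest eigenvalue of a nonnegative symmetric matrix can be approximated within a factor $1+1/\mathrm{poly}(n)$ in the same space.

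## CCS CONCEPTS

• **Theory of computation** → **Pseudorandomness and derandomization**; *Graph algorithms analysis.*

## KEYWORDS

Walk-based similarity, Katz similarity, space complexity, spectral radius

## 1 INTRODUCTION

Many ways of comparing two vertices of a network count the walks between them. For a nonnegative matrix $H$ of edge weights, the resulting *walk-based similarity* is an entry of $\sum_{\ell\ge0}H^\ell$. For PPR, the rows of $H$ sum to less than one, so the series describes a random walk. For Katz similarity, the row sums can be far above one even though the series converges.

Murai and Yoshida [12] sought to make every walk-based similarity as easy to estimate as PPR. Their *random-walk reduction* does so once the centrality of every vertex has been computed and stored. Computing these centralities, however, is as hard as the original problem. The reduction therefore leaves open whether general similarities are intrinsically harder than random walks.

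This question is sharp for memory. Random walks of polynomial length can be estimated deterministically in space $O(\log^{3/2}n)$ [17]. General similarities with polynomially bounded values can be estimated in space $O(\log^2n)$ by repeated squaring, and in logarithmic space by a quantum algorithm [18]. A special case has been proposed as a candidate for separating quantum from randomized logarithmic space [4].

We prove that deterministic space $O((\log n\log\log n)^{3/2})$ suffices for additive error $1/\mathrm{poly}(n)$, provided that the weights are nonnegative and all similarity values are at most $\mathrm{poly}(n)$. The graph may be directed and may contain cycles. The problem includes the simulation of randomized logarithmic space, so any smaller exponent would improve the Saks–Zhou exponent. The result concerns memory only, as our bound on the running time is quasi-polynomial.

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 states the main theorem and outlines the proof. Section 5 gives the gradual reduction, Section 6 implements it in small space, and Section 7 bounds the errors. Section 8 derives applications.

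## 2 RELATED WORK

Work on walk-based similarities has mostly concerned time. The method of [12] uses an index of linear size, and the local solvers of Kwok *et al.* [11] assume diagonal dominance. Ahmadinejad *et al.* [1] solve general systems in $I-H$ in almost linear time. They lower a uniform diagonal shift while maintaining left and right scalings. Our reduction builds on this idea, but chooses the shift separately at each vertex.

For stochastic matrices, the bound of Saks and Zhou [17] was improved by a factor $\sqrt{\log\log n}$ by Hoza [10]. Nearly logarithmic space suffices for random walks on undirected [13] and Eulerian [2] graphs, and Yang [19] treats well-conditioned directed graphs. Doron *et al.* [8] approximate eigenvalues of stochastic matrices. All of these results start from a random walk.

For unweighted graphs with polynomially many walks between every two vertices, reachability can be decided in space $O(\log^2n/\log\log n)$ [3, 9] and in quantum logarithmic space [4]. Asadulaev [5] recently gave further space bounds for such graphs, and we claim no priority for that special case.

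We use three known techniques. Moving a single vertex register reversibly through recursively defined sparse graphs is due to Reingold [15]; see also [16]. Reusing random bits after a randomly shifted rounding is due to Saks and Zhou [17]. Richardson iteration was used to gain precision in small space in [2], and between the levels of the Saks–Zhou recursion in [7, 14].

## 3 PRELIMINARIES

Let $V$ be a set of $n$ vertices. Products, quotients and inequalities of vectors are entrywise. We write $\Lambda,F,B,\Theta$ for the diagonal matrices of vectors $\lambda,f,b,\theta$. The norm $\|X\|_\infty$ is the largest absolute row sum. For a positive vector $z$, let

$$\|X\|_z=\|\mathrm{diag}(z)^{-1}X\,\mathrm{diag}(z)\|_\infty,\qquad [\![X]\!]_z=\max\{\|X\|_\infty,\|X^\top\|_z\}.$$

Both norms are submultiplicative. For $X\ge0$, the bound $[\![X]\!]_z\le C$ means that $X\mathbf 1\le C\mathbf 1$ and $X^\top z\le Cz$.

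### 3.1 Walk-based similarity

Let $H\ge0$ have spectral radius $\rho(H)<1$. For a *damping* vector $\lambda\ge0$, define

$$N_\lambda=(I-H+\Lambda)^{-1}.$$

Expanding the inverse as a series shows that $0\le N_\lambda\le N_0$. The *similarity* from $s$ to $t$ is $\sigma(s,t)=N_0(s,t)$; we omit the scalar coefficient used in [12]. The forward and backward *centralities* are $c=N_0\mathbf 1$ and $c^*=N_0^\top\mathbf 1$. From $(I-H+\Lambda)c=\mathbf 1+\Lambda c$ and its analogue for $H^\top$, we get

$$N_\lambda\Lambda c\le c,\qquad N_\lambda^\top\Lambda c^*\le c^*.\tag{1}$$

**Definition 3.1 (Similarity estimation problem).** *The input consists of $H\ge0$ with $\rho(H)<1$, vertices $s,t$, a bound $\kappa\ge\max_vc(v)$, and $\epsilon\in(0,1)$. The goal is to output $\sigma(s,t)$ within additive error $\epsilon$.*

For PPR with restart probability $\alpha$, we may take $\kappa=1/\alpha$. If $H$ is symmetric and $\rho(H)\le1-\gamma$, we may take $\kappa=\sqrt n/\gamma$. Additive error $\epsilon\delta$ gives relative error $\epsilon$ above a threshold $\delta$, as required in [12].

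Set $L=\lceil\log_2(n\kappa/\epsilon)\rceil$, increased to a large constant if necessary. A vector is *moderate* if its entries lie between $2^{-O(L)}$ and $2^{O(L)}$. Since $\mathbf 1\le c\le\kappa\mathbf 1$ and $\mathbf 1\le c^*\le n\kappa\mathbf 1$, both centralities are moderate.

### 3.2 Space-bounded computation

The input is read-only, with numbers of $\mathrm{poly}(n)$ bits, and we count bits of workspace. Intermediate matrices are never stored. An entry is recomputed whenever it is needed, so the workspaces of nested procedures add up.

All computed numbers have $O(L)$ bits. Overflows and undefined operations return a default value, so every procedure halts within its space bound on every input.

**Lemma 3.2.** *Let $E$ have $O(L)$-bit entries, and suppose that $\|E\|_z\le3/4$ for some moderate $z$, which need not be known. For every constant $C$, the entries of $(I-E)^{-1}$ can be computed within $2^{-CL}$ in space $O(L\log L)$.*

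*Proof.* The product $\prod_{i<j}(I+E^{2^i})$ differs from the inverse by at most $4(3/4)^{2^j}$ in $\|\cdot\|_z$. This norm and the largest absolute entry agree up to a factor $2^{O(L)}$, so $j=O(\log L)$ suffices. All powers and partial products have norm at most 4. Rounding errors thus grow by a factor $2^{O(j)}$, and $O(L)$-bit numbers suffice. There are $O(j)$ nested matrix operations, each using space $O(L)$. □

## 4 PREVIOUS METHODS AND OVERVIEW OF OUR METHOD

### 4.1 Previous methods

*Repeated squaring.* Summing polynomially many powers of $H$ takes $\Theta(\log n)$ nested products. Each holds the name of a vertex, giving space $\Theta(\log^2n)$.

*Saks–Zhou method.* For a stochastic matrix, a random walk performs $\sqrt{\log n}$ squarings at once in logarithmic workspace. Only $\sqrt{\log n}$ nested stages remain, and they share one string of $O(\log^{3/2}n)$ random bits.

*Random-walk reduction.* The matrix with entries $H(u,v)c(v)/c(u)$ has row sums at most one, and $\sigma$ can be recovered from its random walk [12]. This is a Doob transform of $H$.

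### 4.2 Limitation of these methods in small space

To combine the last two methods, we need $c$. One can approach it by repeatedly halving a uniform damping, as in [1]. This again gives $\Theta(\log n)$ nested levels, each holding a vertex name.

Reingold's technique avoids these names when in-degrees and out-degrees are both small. Keeping them small by sampling requires control of both row sums and column sums, and uniform damping can change these abruptly. For example, take a complete binary out-tree of depth $h$ with unit weights. Lowering the damping from $1/2$ to $1/4$ changes the centrality of the root from $\Theta((4/3)^h)$ to $\Theta((8/5)^h)$, a factor polynomial in $n$.

### 4.3 Overview of our method

**Theorem 4.1.** *Let $H\ge0$ satisfy $\rho(H)<1$ and $\max_vc(v)\le\kappa$. A deterministic algorithm, given $H,s,t,\kappa,\epsilon$, computes $\sigma(s,t)$ within additive error $\epsilon$ in space*

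$$O\big((L\log L)^{3/2}\big),\qquad L=\lceil\log_2(n\kappa/\epsilon)\rceil.$$

*It halts within this space even when the assumptions on $H$ fail.*

We maintain a damping $\lambda$ and lower bounds $f\le c$ and $b\le c^*$. In one *round*, each vertex looks ten steps ahead and ten steps back in a damped walk. If it sees rapid growth in either direction, its product $fb$ increases. Otherwise, its damping decreases. Since $fb$ is bounded, the damping is negligible after $O(L)$ rounds.

A round changes $\lambda$, $f$ and $b$ by constant factors only. We can therefore simulate about $\sqrt L$ consecutive rounds on sparse graphs, at low precision and with one vertex register. Such a block, followed by a restoration of precision, is a *stage*. About $\sqrt L$ stages suffice, and they share their random bits.

## 5 REDUCTION TO RANDOM WALK

This section uses exact arithmetic.

**Definition 5.1 (State).** *A state is a triple $(\lambda,f,b)$ of positive vectors with $\lambda\le\mathbf 1$, $f\le c$ and $b\le c^*$. Its potential is the vector $\Phi=fb/\lambda^a$, where $a=2^{15}$.*

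With a state we associate

$$P=F^{-1}N_\lambda\Lambda F,\qquad Q=B^{-1}N_\lambda^\top\Lambda B,\qquad \mu=\lambda fb.\tag{2}$$

**Definition 5.2 (Balance).** *A state is balanced if $P\mathbf 1\le2\cdot\mathbf 1$ and $Q\mathbf 1\le2\cdot\mathbf 1$.*

By (2), $\mu(u)P(u,v)=\mu(v)Q(v,u)$. In a balanced state, $P/2$ and $Q/2$ thus describe a random walk, which may terminate, and its time reversal. In particular,

$$[\![P]\!]_\mu\le2,\qquad[\![Q]\!]_\mu\le2.\tag{3}$$

**Algorithm 1: One round**

Input: a balanced state $(\lambda,f,b)$.

1. $x\leftarrow\frac1{10}\sum_{i=0}^9P^i\mathbf 1$ and $y\leftarrow\frac1{10}\sum_{i=0}^9Q^i\mathbf 1$.
2. $p\leftarrow2^{-10}P^{10}\mathbf 1$ and $q\leftarrow2^{-10}Q^{10}\mathbf 1$.
3. $\theta\leftarrow2^{-10}(1-p)(1-q)$.
4. Return $\lambda'=(1-\theta)\lambda$, $f'=(1-\theta)xf$ and $b'=(1-\theta)yb$.

**Theorem 5.3.** *Algorithm 1 maps a balanced state to a balanced state with $\Phi'\ge2\Phi$. The entries of $\lambda'/\lambda$, $f'/f$ and $b'/b$ lie in $[1/11,2^7]$. With $U=\mathrm{diag}((1-\theta)x)$,*

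$$P'=U^{-1}(I-P\Theta)^{-1}P(I-\Theta)U.\tag{4}$$

*The same formula with $Q,y$ in place of $P,x$ gives $Q'$.*

We prove the statements about the forward direction. The backward ones follow by transposing $H$.

**Lemma 5.4.** *Entrywise, $0\le p\le1$,*

$$\frac{\max\{1,1023p\}}{10}\le x\le\frac{1023}{10},\qquad\text{and}\qquad Px\le2(1-\theta)x.$$

*Proof.* Let $z_i=2^{-i}P^i\mathbf 1$. Balance gives $\mathbf 1=z_0\ge z_1\ge\dots\ge z_{10}=p\ge0$. The bounds on $x=\frac1{10}\sum_{i=0}^92^iz_i$ follow. They imply $\theta x\le(1-p)/10$, and hence

$$2x-Px=\frac1{10}\sum_{i=0}^92^{i+1}(z_i-z_{i+1})\ge\frac2{10}(1-p)\ge2\theta x.\qquad\square$$

**Lemma 5.5.** *The triple $(\lambda',f',b')$ is a balanced state, and (4) holds.*

*Proof.* Put $A=N_\lambda\Lambda$ and $A'=N_{\lambda'}\Lambda'$. By (1),

$$f'\le xf=\frac1{10}\sum_{i=0}^9A^if\le c.$$

The resolvent identity $N_{\lambda'}=N_\lambda+N_\lambda\Lambda\Theta N_{\lambda'}$ gives

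$$A'=(I-A\Theta)^{-1}A(I-\Theta).$$

The inverse exists and is nonnegative because $\|A\Theta\|_f\le2^{-9}$. Conjugating by $F'=FU$ gives (4).

By Lemma 5.4,

$$A(I+\Theta)f'\le A(xf)\le2(1-\theta)xf=2f'.$$

Equivalently, $A(I-\Theta)f'\le2(I-A\Theta)f'$. Multiplying by $(I-A\Theta)^{-1}$ yields $A'f'\le2f'$. □

**Lemma 5.6.** *We have $\Phi'\ge2\Phi$.*

*Proof.* Fix a vertex. There, $\Phi'/\Phi=xy(1-\theta)^{2-a}$. If $\max\{p,q\}\ge1/2$, then $xy\ge1023/200$ by Lemma 5.4. Otherwise $\theta\ge2^{-12}$, and

$$\Phi'/\Phi\ge\tfrac1{100}\exp\big((a-2)2^{-12}\big)\ge e^7/100>2.\qquad\square$$

The ratio bounds follow from Lemma 5.4 and $0\le\theta\le2^{-10}$. This completes the proof of Theorem 5.3.

## 6 ALGORITHMS

By (4), a round depends only on $P$ and $Q$. Section 6.1 shows how to evaluate a sequence of such matrix operations with one vertex register. Section 6.2 builds a stage from this procedure, and Section 6.3 composes the stages.

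### 6.1 Matrix programs with one vertex register

A *program* is a sequence $X_1,\dots,X_D$ of nonnegative matrices. The first two are inputs. Every other matrix has the form

$$X+Y,\qquad XY,\qquad\text{or}\qquad\mathrm{diag}(\varphi(X\mathbf 1)),$$

where the *operands* $X,Y$ occur earlier. The function $\varphi$ acts entrywise and belongs to a fixed finite family of bounded nonnegative Lipschitz functions computable in linear space.

**Definition 6.1 (Stability).** *A program is stable for $\mu$ if, for a fixed constant $C_s$, there are positive vectors $\mu_1=\mu_2=\mu,\mu_3,\dots,\mu_D$ such that*

- *$[\![X_g]\!]_{\mu_g}\le C_s$ for every $g$, and*
- *$\mu_g/C_s\le\mu_{g'}\le C_s\mu_g$ whenever $X_{g'}$ is an operand of $X_g$.*

Only $\mu$ has to be known to the algorithm.

**Theorem 6.2.** *Fix a constant $C$. Consider a program of length $\sqrt L\le D\le L$ that is stable for a moderate vector $\mu$, where $\mu$ and the inputs have $O(L)$-bit entries. There are matrices $Y_g(\omega)$, indexed by strings $\omega$ of $O(DL)$ bits and with entries in $[0,2^{O(D)}]$, such that:*

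1. *each entry is computable in space $O(L+D^2)$, given read-only access to the program, its inputs, $\mu$ and $\omega$;*
2. *$\|\mathbb E_\omega Y_g(\omega)-X_g\|_\infty\le2^{-CD}$ for every $g$.*

We give the construction and prove part 1 here. Part 2 is proved in Section 7.

*Splitting vertices.* Rescale all $\mu_g$ by a common factor so that $\min_v\mu(v)=1$. Replace $v$ by $m(v)$ copies, where $m(v)$ is the least power of two that is at least $\mu(v)$. For an input $X$, define

$$\hat X((u,i),(v,j))=X(u,v)/m(v),$$

and run the program on these inputs. Let $J$ copy the entries of a vector on $V$ to the copies of each vertex. Then

$$\hat X_gJx=JX_gx,\qquad \hat X_g^\top J(y/m)=J\big((X_g^\top y)/m\big)$$

for all $x,y$. Indeed, both identities hold for the inputs and are preserved by the three operations.

The split program is therefore stable with the vectors $J(\mu_g/m)$, whose entries lie between $2^{-O(D)}$ and $2^{O(D)}$. We recover $X_g(u,v)$ by summing row $(u,1)$ over the copies of $v$, which does not increase errors in $\|\cdot\|_\infty$. From now on we work with the split program and drop the hats. Thus there are $2^{O(L)}$ vertices, and

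$$2^{-O(D)}\le\mu_g\le2^{O(D)}.\tag{5}$$

*Sparse graphs.* Let $d$ be a sufficiently large constant multiple of $D$. We represent $X_g$ by a weighted directed multigraph $G_g$. Each edge has a *port* at its tail and a port at its head. The outgoing edges of a vertex have distinct ports there, as do its incoming edges.

We first form a *raw graph*, according to the type of $X_g$:

- For an input, take an edge $uv$ of weight $X_g(u,v)$ for every pair, with ports $v$ and $u$.
- For a sum, take the edges of both operand graphs, adding a bit to each port to identify the operand.
- For a product, take one edge for each two-edge walk through the operand graphs in order. Multiply the two weights. Its ports are the pair of tail ports and the pair of head ports.
- For $\mathrm{diag}(\varphi(X\mathbf 1))$, put a loop at every vertex. Its weight is $\varphi$ of the total outgoing weight in the operand graph, computed to $2d$ binary places.

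Next, a raw edge with weight $w$ and ports $i,j$ receives the weight

$$2^{-d}\lfloor2^dw+h_g(i,j)\rfloor.\tag{6}$$

Here $h_g$ is a $k$-wise independent hash function, for a sufficiently large even $k=O(L/D)$. Its values are uniform on a binary grid in $[0,1)$ that is fine enough to make (6) unbiased. The functions $h_1,\dots,h_D$ are independent, but all vertices use the same $h_g$.

We discard edges of weight zero and replace each port by its rank among the remaining outgoing or incoming ports of its vertex. Finally, we delete every edge whose weight exceeds $2^d$ or which has a port above $2^{2d}$. The result is $G_g$, and $Y_g$ is its weight matrix.

Except at the inputs, raw ports and weights have $O(d)$ bits. A random polynomial of degree $k-1$ over a binary field therefore specifies $h_g$ with $O(kd)=O(L)$ bits. The two inputs need $O(kL)=O(L^2/D)$ bits. Since $D\ge\sqrt L$, the total is $O(DL)$.

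*Proof of Theorem 6.2, part 1.* Keep one global register holding a vertex. For each graph we implement a *move*, which takes a direction and a port. If the specified edge exists, the move updates the register to its other end and returns the weight and the port there. Otherwise, it reports failure and leaves the register unchanged. A successful move can be undone using the returned port.

Consider a matrix that is not an input. A raw move for a sum calls one operand. For a product, it calls both, undoing the first move if the second fails. For a diagonal matrix, it crosses and recrosses each outgoing edge of the operand to add up the weights.

To move through port $r$ of $G_g$, enumerate the raw ports in order. For each, make the raw move, evaluate (6), and undo the move. This identifies the $r$-th edge of nonzero weight. Cross it and find its rank at the other end in the same way. If the edge violates a bound on weights or ports, return and report failure.

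These procedures hold only a constant number of ports, weights and counters, which take $O(d)$ bits. None stores a vertex. The recursion has depth at most $D$ and so uses $O(D^2)$ bits.

At an input, the same enumeration uses $O(L)$ bits. Such a call makes no further moves in other graphs, so only one is active at a time. Hash evaluation also needs only $O(L)$ bits of temporary space. Finally, we obtain an entry of $Y_g$ by enumerating the outgoing edges of its row. □

### 6.2 One stage

Let $R=\lceil\sqrt{L/\log L}\rceil$. Starting from a balanced state, write $(\lambda_R,f_R,b_R)$ and $P_R$ for the result of $R$ exact rounds.

We express these rounds as a program $\Pi$ with inputs $P,Q$. The diagonal matrices in Algorithm 1 and (4) are obtained from sums, products, clipped affine functions and the function $z\mapsto1/\max\{z,1/11\}$. We replace $(I-P\Theta)^{-1}$ by

$$\prod_{i=0}^{\lceil\log_2L\rceil}\big(I+(P\Theta)^{2^i}\big),\tag{7}$$

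and do the same for $Q$. The program also multiplies together the ratios from successive rounds, scaling the forward and backward ratios by $2^{-7}$ each time. Its outputs represent $P_R$ and the diagonal matrices of

$$\lambda_R/\lambda,\qquad2^{-7R}f_R/f,\qquad2^{-7R}b_R/b.$$

Its length is $D=\Theta(R\log L)=\Theta(\sqrt{L\log L})$.

**Algorithm 2: One stage**

Input: a state $(\lambda,f,b)$ and an approximation $\tilde N$ of $N_\lambda$.

1. Using $\tilde N$ and Lemma 3.2, approximate
$$f^\circ=\tfrac13(I-\tfrac23N_\lambda\Lambda)^{-1}f,\qquad b^\circ=\tfrac13(I-\tfrac23N_\lambda^\top\Lambda)^{-1}b.$$
Replace $f$ and $b$ by vectors in $[\frac34f^\circ,f^\circ]$ and $[\frac34b^\circ,b^\circ]$.
2. Form $P,Q,\mu$ by (2), using $\tilde N$ for $N_\lambda$ and replacing negative entries by zero.
3. Obtain the expectations in Theorem 6.2 for the outputs of $\Pi$, within $2^{-2L}$ per entry. After undoing the scaling, these give estimates $\tilde P,\ell,\xi,\zeta$ of $P_R,\ \lambda_R/\lambda,\ f_R/f,\ b_R/b$.
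4. Set $\lambda^+=\lambda\min\{\ell,1\}$, $f^+=f\xi/2$ and $b^+=b\zeta/2$.
5. Set
$$\tilde T=I+F\,\mathrm{diag}(\xi)\,\tilde P\,\mathrm{diag}\Big(\frac{1-\ell}{\xi\ell}\Big)F^{-1},\qquad Z=\tilde T\tilde N.$$
After rounding $Z$ and $\lambda^+$, compute $E=I-Z(I-H+\Lambda^+)$ exactly.
6. Return $(\lambda^+,f^+,b^+)$ and an approximation $\tilde N^+$ of $(I-E)^{-1}Z$, computed by Lemma 3.2.

Apart from the expectations in Step 3, the stage is deterministic and uses space $O(L\log L)$. For a given $\omega$, the random quantities in Step 3 are also computable in space $O(L\log L)$, because $D^2=O(L\log L)$.

### 6.3 Similarity estimation

The final algorithm starts from $\lambda=f=b=\mathbf 1$, runs

$$K=\lceil(6a+4)L/R\rceil$$

stages, and outputs $\tilde N(s,t)$. Separate random strings for the stages would take too much space. We share one string by the argument of Saks and Zhou [17], which we include in the form needed here.

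Call an execution *legal* if every use of Step 3 returns numbers within $2^{-2L}$ of the expectations for the input that the stage actually received.

**Lemma 6.3.** *Suppose that every legal execution outputs a number in an interval $\mathcal I$. Then a number in $\mathcal I$ can be computed deterministically in space $O(KL\log L+DL)$.*

*Proof.* Let $r=O(L)$ be sufficiently large. For stage $j$, choose an independent shift $z_j$ uniformly among the multiples of $2^{-2L-r}$ in $[0,2^{-2L})$. Define

$$\mathrm{round}_j(y)=2^{-2L}\lfloor2^{2L}(y+z_j)\rfloor.$$

The *reference execution* applies $\mathrm{round}_j$ to the exact expectations. It is legal, and the input to its $j$-th stage depends only on earlier shifts. A given shifted expectation is thus within $2^{-2L-r}$ of a multiple of $2^{-2L}$ with probability at most $3\cdot2^{-r}$. There are $O(Kn^2)$ expectations, so with probability at least $0.9$ this happens for none of them.

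Independently, choose pairwise independent uniform strings $\omega_1,\dots,\omega_M$, where $M=2^{O(L)}$. A random affine map over $\mathbb F_2$ with a Toeplitz matrix provides them from a seed of $O(DL)$ bits. Each bit of $\omega_i$ is computable in space $O(L)$.

The *sampled execution* replaces each expectation by the average over these strings before rounding. All stages use the same strings.

The inputs in the reference execution are independent of the seed, and the sampled quantities are at most $2^{O(D)}$. For sufficiently large $M$, Chebyshev's inequality and a union bound show that, with probability at least $0.9$, all averages on these inputs have error below $2^{-2L-r}$.

When both events hold, induction over the stages shows that the two executions coincide. Hence at least $0.8$ of the choices of seed and shifts give an output in $\mathcal I$, and so does the median over all choices.

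A seed and its shifts take $O(DL+KL)$ bits. One execution takes $O(L\log L)$ further bits per stage. The median is found by enumerating the choices and counting smaller outputs, within the same space. □

## 7 ERROR ANALYSIS

We first bound the error of the sparse graphs, and then show that each stage makes progress.

We use the tail bound of Bellare and Rompel [6, Lemma 2.3]. If $k\ge4$ is even and $W$ is a sum of $k$-wise independent variables in $[0,1]$, then for every $\tau>0$,

$$\Pr[|W-\mathbb EW|\ge\tau]\le8\Big(\frac{k\,\mathbb EW+k^2}{\tau^2}\Big)^{k/2}.\tag{8}$$

*Proof of Theorem 6.2, part 2.* A *test* for $X_g$ is a fixed pair $(x,y)$ with $0\le x\le\mathbf 1$ and $0\le y\le\mu_g$. A matrix $X'$ *passes it with error $e$* if

$$|(X'-X_g)x|\le e\mathbf 1,\qquad|(X'-X_g)^\top y|\le e\mu_g.$$

We show by induction that $Y_g$ passes each fixed test with error $e_g$, except with probability $\delta_g$, where

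$$e_g=C_e^{\,g}\,2^{-d/5},\qquad\delta_g=10^g\,2^{-4d}.$$

The constant $C_e$ depends only on $C_s$ and the functions $\varphi$. We choose $d$ so that $e_D\le1$.

*Error of rounding.* Condition on $h_1,\dots,h_{g-1}$. This fixes the raw graph, with weight matrix $X'$. Suppose that $[\![X']\!]_{\mu_g}\le C_s+1$. By (5), all its row and column sums are at most $2^{O(D)}$.

Fix a vertex $u$ and a vector $0\le z\le\mathbf 1$. Let $\chi_e$ indicate that (6) rounds the edge $e$ up. Rounding changes $(X'z)(u)$ by $2^{-d}(W-\mathbb EW)$, where

$$W=\sum_{e\text{ leaving }u}z(\mathrm{head}(e))\,\chi_e.$$

These edges have distinct ports at $u$, so the summands are $k$-wise independent. Also, $\mathbb EW\le2^{d+O(D)}$ and $k\le2^{O(D)}$. For a large enough ratio $d/D$, inequality (8) with $\tau=2^{3d/4}$ shows that the change exceeds $2^{-d/4}$ with probability at most $8\cdot2^{-dk/8}$. The same argument applies to incoming edges.

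Now use (5) and take a union bound over the $2^{O(L)}$ vertices. For a large enough $k=O(L/D)$, rounding adds at most $2^{O(D)-d/4}\le2^{-d/5}$ to the error of a fixed test, except with probability $2^{-4d}$.

*Error of the raw graph.* An input has no such error. For a sum, the errors of the operands add, up to a constant factor from the change of $\mu_g$. For a diagonal matrix, apply the operand's test with $x=\mathbf 1$ and use the Lipschitz bound on $\varphi$. Evaluating $\varphi$ adds an error $O(2^{-2d})$.

For a product $XY$, let $\tilde X,\tilde Y$ be the weight matrices of the operand graphs. Then

$$(\tilde X\tilde Y-XY)x=\tilde X(\tilde Y-Y)x+(\tilde X-X)Yx,$$

$$(\tilde X\tilde Y-XY)^\top y=\tilde Y^\top(\tilde X-X)^\top y+(\tilde Y-Y)^\top X^\top y.$$

The vectors $Yx$ and $X^\top y$ are not random. After division by a constant, $(Yx,y)$ is a test for $X$, and $(x,X^\top y)$ is a test for $Y$. The test $(\mathbf 1,\mu_{g'})$ for each operand $X_{g'}$ bounds the norms of the nonnegative matrices $\tilde X,\tilde Y$ by a constant. Thus four tests on the operands ensure raw error $O(e_{g-1})$. No independence between the operands is needed.

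*Completing the induction.* Apply both arguments to the given test and to $(\mathbf 1,\mu_g)$. The latter supplies the assumption $[\![X']\!]_{\mu_g}\le C_s+1$. It also shows that all rounded row and column sums are at most $2^{O(D)}\le2^d$. Every remaining edge has weight at least $2^{-d}$, so the final deletion removes no edge.

The failure probability is at most $8\delta_{g-1}+2\cdot2^{-4d}\le\delta_g$. The error is at most $e_g$ when $C_e$ is large enough.

Finally, the row sums of $Y_g$ never exceed $2^{3d}$. For every $0\le x\le\mathbf 1$, we therefore have

$$\|(\mathbb EY_g-X_g)x\|_\infty\le e_g+2^{3d+1}\delta_g.$$

The matrix norm is at most twice this bound. It is at most $2^{-CD}$ when $d/D$ is large enough. □

**Lemma 7.1.** *For every constant $C_0$ there is a constant $C_1\ge2$ with the following property. Suppose that a stage of a legal execution receives a state with entries at least $2^{-C_0L}$, and that $\tilde N$ has entrywise error at most $2^{-C_1L}$. Then:*

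1. *its output is a state with $\Phi^+\ge2^{R/2}\Phi$;*
2. *no entry of $\lambda,f,b$ decreases by more than a factor $2^{5R}$;*
3. *$\tilde N^+$ approximates $N_{\lambda^+}$ with entrywise error at most $2^{-C_1L}$.*

*Proof.* Write $N=N_\lambda$ and $A=N\Lambda$. All scalings below are moderate, with bounds independent of $C_1$. We can thus choose $C_1$ so that the error in $\tilde N$ is at most $2^{-L}$ after each of these scalings.

*Step 1.* By (1), $\|A\|_c\le1$. Hence $\|\frac23\tilde N\Lambda\|_c\le3/4$, and Lemma 3.2 applies. The series $f^\circ=\frac13\sum_{i\ge0}(\frac23A)^if$ shows that

$$f/3\le f^\circ\le c,\qquad Af^\circ\le\tfrac32f^\circ.$$

We compute $f^\circ$ within one percent and multiply by $7/8$. The new $f$ lies in $[\frac34f^\circ,f^\circ]$ and so satisfies $Af\le2f$. The same holds for $b$. The state is now balanced, and each of $f,b$ has decreased by a factor of at most 4.

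*Steps 2 and 3.* First consider $\Pi$ with exact inputs and with the exact inverses in place of the final values of (7). Assign to each matrix the vector $\mu=\lambda fb$ at the start of its round. Consecutive vectors agree within a constant factor by Theorem 5.3.

Every matrix has bounded norm $[\![\cdot]\!]_\mu$ for its assigned vector. This follows from (3), from the bounds on the diagonal matrices, and from $[\![P\Theta]\!]_\mu,[\![Q\Theta]\!]_\mu\le2^{-9}$. The running products have entries at most one.

In these norms, the actual inputs have error at most $2^{-L}$, and each truncation (7) adds at most $2^{-L}$. Each operation is Lipschitz with a constant coefficient on matrices of bounded norm. By induction, every matrix of the actual program is within $2^{O(D)-L}$ of its exact counterpart. Since $D=o(L)$, the actual program is stable.

Theorem 6.2 now applies. The three ratios lie between $2^{-O(R)}$ and $2^{O(R)}$, and $R=o(D)$. Taking $C=2$, we conclude that $\ell,\xi,\zeta$ have relative error at most $2^{-D}$, and that $\|\tilde P-P_R\|_\infty\le2^{-D}$.

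*Step 4.* It follows that $f_R/4\le f^+\le f_R$ and $b_R/4\le b^+\le b_R$. Moreover, $\lambda^+\le\lambda$ and $\lambda^+=(1\pm O(2^{-D}))\lambda_R$. The output is therefore a state, and $\Phi^+\ge\Phi_R/32$.

Step 1 loses a factor of at most 16 in potential, and the $R$ rounds gain a factor of at least $2^R$. The total gain is at least $2^{R-9}\ge2^{R/2}$. Each entry decreases by a factor of at most $16\cdot11^R\le2^{5R}$. This proves parts 1 and 2.

*Steps 5 and 6.* Put $M_R=I-H+\Lambda_R$ and $M^+=I-H+\Lambda^+$, and let

$$T=N_{\lambda_R}(I-H+\Lambda)=I+N_{\lambda_R}(\Lambda-\Lambda_R).$$

Then $TNM_R=I$. By (2), $T$ is the matrix obtained by substituting the exact values in the formula for $\tilde T$. Hence

$$\|T\|_f\le2^{O(R)},\qquad\|\tilde T-T\|_f\le2^{O(R)-D}.$$

Furthermore,

$$NM^+=I-A\,\mathrm{diag}(1-\lambda^+/\lambda),$$

and the same identity holds for $M_R$ with $\lambda_R$. Since $\|A\|_f\le2$, we get $\|NM^+\|_f\le3$ and $\|NM^+-NM_R\|_f=O(2^{-D})$. Therefore

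$$\|I-\tilde TNM^+\|_f\le\|T\|_f\,\|NM_R-NM^+\|_f+\|T-\tilde T\|_f\,\|NM^+\|_f\le\tfrac14.$$

Replacing $N$ by $\tilde N$ and rounding $Z$ adds at most $1/4$, so $\|E\|_f\le1/2$.

Since $ZM^+=I-E$, the identity $N_{\lambda^+}=(I-E)^{-1}Z$ is exact. The entries of $Z$ have absolute value at most $2^{O(L)}$, so Lemma 3.2 evaluates this product within $2^{-C_1L}$. In particular, errors do not accumulate from stage to stage. □

*Proof of Theorem 4.1.* Round the entries of $H$ down to multiples of $2^{-4L}$. They are at most $\kappa$, so they now have $O(L)$ bits. The assumptions remain true, and the resolvent identity shows that $\sigma(s,t)$ changes by at most $n\kappa^22^{-4L}\le\epsilon/4$.

The initial triple is a state with $\Phi=\mathbf 1$. Its matrix $N_{\mathbf 1}=\frac12(I-H/2)^{-1}$ is approximated by Lemma 3.2, since $\|H/2\|_c\le1/2$.

Because $KR=O(L)$, we can fix a constant $C_0$ with $5KR\le C_0L$. By induction, Lemma 7.1 applies to every stage of every legal execution. At the end, at every vertex,

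$$\lambda^a=fb/\Phi\le n\kappa^2\,2^{-KR/2}\le2^{2L-(3a+2)L}=2^{-3aL}.$$

Thus $\lambda\le2^{-3L}$, and

$$\|N_0-N_\lambda\|_\infty=\|N_0\Lambda N_\lambda\|_\infty\le\kappa^22^{-3L}\le\epsilon/4.$$

The error of $\tilde N(s,t)$ is also at most $\epsilon/4$. Every legal execution therefore outputs $\sigma(s,t)$ within $\epsilon$.

Both $K$ and $D$ are $O(\sqrt{L\log L})$. Lemma 6.3 gives a deterministic algorithm with space

$$O(KL\log L+DL)=O\big((L\log L)^{3/2}\big).$$

All word lengths, loop bounds and recursion depths are bounded in terms of $L$ alone, which proves the last claim of the theorem. □

## 8 APPLICATIONS

The first application removes the stored centralities from the reduction of [12].

**Corollary 8.1.** *Under the assumptions of Theorem 4.1, each centrality $c(v)$ and each transition probability $H(u,v)c(v)/c(u)$ can be computed within relative error $\epsilon$ in space $O((L\log L)^{3/2})$.*

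*Proof.* Sum $n$ similarities, each estimated within $\epsilon/(4n)$, and use $c\ge\mathbf 1$. □

Katz similarity on a graph with adjacency matrix $A$ converges only when its parameter is below $1/\rho(A)$. For undirected graphs, we can find this threshold without any assumption on centralities or eigenvalue gaps.

**Corollary 8.2.** *The largest eigenvalue of a nonnegative symmetric $n\times n$ matrix $A$ can be approximated within a factor $1+\epsilon$ in deterministic space $O((L\log L)^{3/2})$, where $L=\log(n/\epsilon)$.*

*Proof.* If $A\ne0$, scale it so that its largest entry lies in $(1/2,1]$. Then $1/2<\rho(A)\le n$.

For each multiple $r$ of $\epsilon/4$ in $[1/2,2n]$, run the algorithm on $H=A/r$ with $\kappa=3\sqrt n/\epsilon$. Request each centrality within additive error $1/(2n+2)$, and call the resulting vector $\tilde c$. Accept $r$ if $\tilde c>0$ and $A\tilde c\le r\tilde c$.

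Acceptance implies $\rho(A)\le\|A\|_{\tilde c}\le r$, whether or not the assumptions of Theorem 4.1 held.

Conversely, suppose that $r\ge(1+\epsilon/2)\rho(A)$. Then $\rho(H)\le1-\epsilon/3$, and symmetry gives $c\le\kappa\mathbf 1$. Since $(I-H)c=\mathbf 1$ and $\|I-H\|_\infty\le2n+1$, the value $r$ is accepted. The least accepted value thus lies between $\rho(A)$ and $(1+\epsilon)\rho(A)$. □

**Corollary 8.3.** *If a directed graph has at most $\mathrm{poly}(n)$ walks between every two vertices, these numbers can be computed exactly in deterministic space $O((\log n\log\log n)^{3/2})$.*

*Proof.* Apply Theorem 4.1 to the adjacency matrix with $\epsilon=1/3$ and round. □

Finally, let $H$ be the transition matrix on the clocked configurations of a polynomial-time randomized logspace machine with one accepting configuration. Its centralities are polynomially bounded, and the acceptance probability is a single similarity. An exponent $3/2-\eta$ in Theorem 4.1 would therefore give $\mathsf{BPL}\subseteq\mathsf{DSPACE}(\log^{3/2-\eta+o(1)}n)$.

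## 9 CONCLUSION

Walk-based similarities with nonnegative weights and polynomially bounded values can be estimated to inverse-polynomial additive error within the Saks–Zhou space bound, up to a factor $(\log\log n)^{3/2}$. The key is a random-walk reduction that makes progress at every vertex while changing its scalings by only constant factors per round. We leave open whether the problem lies in randomized logarithmic space, and whether our space bound can be achieved in polynomial time.
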